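# The complexity of regularized total least squares with multiple right-hand sides in every unitarily invariant norm

Claude

*Autonomous unpublished manuscript*

**Abstract** With one right-hand side, regularized total least squares amounts to minimizing a ratio of quadratic functions over an ellipsoid, a problem for which Beck and Teboulle gave a semidefinite reformulation. We determine its complexity when the number of right-hand sides is part of the input, and the correction and the regularizer are measured in two arbitrary fixed unitarily invariant norms. If both are the spectral norm, the problem has an exact dual with a single multiplier, and an ε-global solution can be computed in time polynomial in the input length and ln(1/ε). For every other pair, the Frobenius norms included, finding an ε-global solution is NP-hard, even when ε is inverse polynomial and the regularization matrix is the identity. With a second regularization constraint, the exact decision version of the spectral problem is complete for the existential theory of the reals.

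**Keywords** Regularized total least squares · Ratio of quadratic matrix functions · Unitarily invariant norms · Strong duality · Computational complexity

**Mathematics Subject Classification** 90C32 · 90C26 · 90C60 · 15A60

## 1 Introduction

A few nonconvex problems can be solved globally in polynomial time because a duality theorem holds for them despite the lack of convexity. The trust region subproblem is the classical example, and many others are surveyed in [23]. For each such problem one would like to know how far the phenomenon extends.

Beck and Teboulle [4] established it for the ratio of two indefinite quadratic functions over a possibly degenerate ellipsoid. Under a definiteness assumption and a condition ensuring attainment, they derived an exact semidefinite program from a theorem of Polyak [18]. Their result has since been extended to two-sided constraints [16] and recovered within general theories of convexification [11, 12]. These results concern the ratio of two scalar functions.

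Here the unknown is a matrix $X\in\mathbb R^{n\times d}$, and the numerator and denominator are quadratic functions $F_1(X),F_2(X)$ whose values are symmetric $d\times d$ matrices. Their ratio consists of $d$ generalized eigenvalues, so one must decide how to measure it. The same is true of the constraint. One choice is

$$\text{(MRQ)}\qquad \inf_{X\in\mathbb R^{n\times d}}\left\{\lambda_{\max}(F_1(X),F_2(X)):\ \|LX\|^2\le\rho\right\},$$

where $\|\cdot\|$ is the spectral norm. For $d=1$ this is the problem of [4]. We show that this choice is tractable and that, unless P = NP, no other choice of unitarily invariant norms is, even in the application that motivated [4].

### 1.1 Motivation

Consider a system $AX\approx B$ in which both $A$, with $n$ columns, and $B$, with $d$ columns, are noisy. Total least squares asks for a smallest correction of $[A,B]$ that makes the system consistent [22]. The case $d>1$ is the errors-in-variables regression model with several responses. For generic data, one singular value decomposition solves it in all unitarily invariant norms at once, by Mirsky's theorem [15].

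For ill-posed systems one adds a bound on $LX$, where $L$ is a regularization matrix [8]. Given two unitarily invariant norms $\|\cdot\|_\Phi$ and $\|\cdot\|_\Psi$, this leads to

$$\text{(RTLS)}\qquad \inf_{X,E_A,E_B}\left\{\|[E_A,E_B]\|_\Phi:\ (A+E_A)X=B+E_B,\ \ \|LX\|_\Psi^2\le\rho\,\|I_d\|_\Psi^2\right\}.$$

The factor $\|I_d\|^2_\Psi$ fixes the unit in which $\rho>0$ is given. It equals $1$ for the spectral norm and $d$ for the Frobenius norm.

For $d=1$ the choice of norms is immaterial, and efficient methods are available [3, 4, 21]. For several right-hand sides, iterations based on first-order conditions have been proposed in the Frobenius norm, in the more general setting of tensors [10]. As far as we know, the literature contains neither a polynomial-time global method nor a hardness result for (RTLS) with general $d$, in any pair of norms.

### 1.2 Main contributions

Section 2 formulates (MRQ) and shows that it contains (RTLS) when both norms are spectral. In Sect. 3 we prove, under the definiteness assumption of [4], that (MRQ) has an exact dual and can be solved in polynomial time. In particular, the square of the optimal value of spectral (RTLS) is

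$$\max_{\beta\ge0}\ \lambda_d\begin{pmatrix}A^TA+\beta L^TL&-A^TB\\-B^TA&B^TB-\beta\rho I_d\end{pmatrix},\tag{1.1}$$

where $\lambda_d$ is the $d$th smallest eigenvalue. The tool is a criterion for two quadratic forms to be negative definite on a common $d$-dimensional subspace. For $d=1$ it is Yuan's lemma [24]. For general $d$ it is a real, one-sided counterpart of the theorem of Li and Sze [14] on common isotropic subspaces of Hermitian pairs; see also Amer [1]. Our proof follows the plan of [14], namely a canonical decomposition followed by a matching.

Section 4 contains the main result. For **every** other fixed pair of unitarily invariant norms, it is NP-hard to solve (RTLS) to inverse polynomial accuracy, even with $L=I$. The closest earlier results are the NP-hardness of quadratic optimization over the Stiefel manifold [13] and Shu's theorem on the unbalanced Procrustes problem [20]. Both concern quadratic objectives. A general norm need not be smooth and may depend on only two singular values, so a different construction is needed. Ours places the combinatorial information in a single singular value and never evaluates either norm. It also shows that finding near-optimal solutions of the unbalanced Procrustes problem is NP-hard in every nonspectral unitarily invariant norm.

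In Sect. 5 we show that a second constraint makes the exact decision version of spectral (RTLS) $\exists\mathbb R$-complete. In all the hardness results $d$ is part of the input. They say nothing about fixed $d$ or about approximation within a constant factor.

### 1.3 Notation

All matrices are real, and $(X;Y)$ stacks $X$ above $Y$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The first unit vector is $e_1$, and $\mathbf 1=\mathbf 1_d$ is the vector of ones. For symmetric $S$, we write $\lambda(S)$ for its vector of eigenvalues, $\lambda_k(S)$ for the $k$th smallest, and $\nu(S)$ for the number of negative ones. For $T\succ0$, the generalized eigenvalues of $(S,T)$ are the eigenvalues of $T^{-1/2}ST^{-1/2}$, and $\lambda_{\max}(S,T)$ is the largest. The functions $\exp$ and $\ln$ act on vectors coordinatewise. The *graph* of $X$ is the range of $(X;I_d)$.

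A unitarily invariant norm $\|\cdot\|_\Phi$ applies a function $\Phi$ to the singular values. Here $\Phi$ is a norm on finitely supported sequences that is invariant under permutations and sign changes and satisfies $\Phi(e_1)=1$. The same $\Phi$ is thus used in all dimensions. It is nondecreasing in the absolute value of each coordinate [5, Chap. IV]. The Schatten and Ky Fan norms are examples.

An *ε-global solution* is a feasible point whose value exceeds the infimum by at most $\varepsilon$. Running times refer to the Turing model.

## 2 Existence of a global minimizer

### 2.1 Problem formulation and basic properties

Let $N=n+d$, let $R_1,R_2$ be symmetric of order $N$, and let $\rho>0$. Put

$$R_3=\operatorname{diag}(L^TL,-\rho I_d),\qquad F_i(X)=(X;I_d)^TR_i(X;I_d),\quad i=1,2,3.$$

Problem (MRQ) then reads

$$f^*=\inf\{f(X)\equiv\lambda_{\max}(F_1(X),F_2(X)):\ F_3(X)\preceq0\}.\tag{2.1}$$

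Throughout Sects. 2 and 3 we make the following assumption, which for $d=1$ is that of [4].

**Assumption 1** There is $\eta\ge0$ such that $R_2+\eta R_3\succ0$.

Let $\delta_0=\lambda_1(R_2+\eta R_3)$. Every feasible $X$ satisfies $F_2(X)\succeq\delta_0(I+X^TX)$, and hence $|f(X)|\le\|R_1\|/\delta_0$. Since $X=0$ is feasible, (2.1) is well defined and $f^*$ is finite.

The corrections in (RTLS) can be eliminated in the standard way.

**Lemma 1** *For fixed $X$, the smallest value of $\|[E_A,E_B]\|_\Phi$ subject to $(A+E_A)X=B+E_B$ is*

$$g(X)=\big\|(AX-B)(I+X^TX)^{-1/2}\big\|_\Phi.\tag{2.2}$$

*Proof* Let $C=[A,-B]$ and $V=(X;I)(I+X^TX)^{-1/2}$, so that $V^TV=I$. The constraint is $[E_A,-E_B]V=-CV$. Hence the singular values of $[E_A,E_B]$ dominate those of $CV$, with equality for $[E_A,-E_B]=-CVV^T$. □

The squared singular values in (2.2) are the generalized eigenvalues of

$$F_1(X)=(AX-B)^T(AX-B),\qquad F_2(X)=I+X^TX.$$

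Spectral (RTLS) is therefore the instance of (MRQ) with $R_1=[A,-B]^T[A,-B]$, $R_2=I$ and $f=g^2$. It satisfies Assumption 1 with $\eta=0$.

### 2.2 Attainment of the minimum

The infimum need not be attained, even for $d=1$ [4, Example 1]. The sufficient condition of [4] carries over, although the later results do not require it. Let $A_i$ be the leading $n\times n$ block of $R_i$.

**Proposition 1** *Suppose that for some $\bar\alpha\ge f^*$ the matrix $A_1-\bar\alpha A_2$ is positive definite on $\operatorname{Ker}L$. Then the infimum in (2.1) is attained.*

*Proof* Take orthonormal bases of the graphs of a minimizing sequence, and let $V\in\mathbb R^{N\times d}$ be a limit point. Then $V^TR_3V\preceq0$ and $V^T(R_1-f^*R_2)V\preceq0$. Suppose that the range of $V$ contains $(x;0)$ with $x\ne0$. Then $Lx=0$, so $x^TA_2x>0$ by Assumption 1, and

$$x^TA_1x\le f^*x^TA_2x\le\bar\alpha\,x^TA_2x.$$

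This contradicts the hypothesis. Hence the range of $V$ is the graph of a matrix, and that matrix is optimal. □

## 3 An exact dual for (MRQ)

### 3.1 Common negative subspaces of two quadratic forms

**Lemma 2** *Let $P,Q$ be symmetric of order $N\ge2$, and let $1\le d\le N$. There is $V\in\mathbb R^{N\times d}$ with $V^TPV\prec0$ and $V^TQV\prec0$ if and only if*

$$\nu\big((1-s)P+sQ\big)\ge d\qquad\text{for all }s\in[0,1].\tag{3.1}$$

*Proof* Necessity is clear. Call a pair *generic* if $P$ and $Q$ are nonsingular and $\det(P+\beta Q)$ has $N$ distinct complex roots $\beta_1,\dots,\beta_N$. We first prove sufficiency for such pairs.

Choose $v_j\ne0$ with $Pv_j=-\beta_jQv_j$, taking real vectors for real roots and conjugate vectors for conjugate roots. They form a basis of $\mathbb C^N$. By symmetry, $v_i^TQv_j=v_i^TPv_j=0$ for $i\ne j$. Since $Q$ is nonsingular, $q_j=v_j^TQv_j\ne0$. Thus $\mathbb R^N$ splits into lines and planes that are mutually orthogonal for both forms.

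A nonreal root and its conjugate give the plane of vectors $z=\zeta v_j+\overline{\zeta v_j}$, $\zeta\in\mathbb C$. On this plane,

$$z^TQz=2\operatorname{Re}(\zeta^2q_j),\qquad z^TPz=-2\operatorname{Re}(\zeta^2q_j\beta_j).$$

For every real $\beta$, the form $P+\beta Q$ therefore has exactly one negative square there. Since $\beta_j\notin\mathbb R$, we can also choose $\zeta$ so that $z^TPz=z^TQz=-1$.

For a real root, scale $v_j$ so that $q_j=\pm1$. Then $v_j^T(P+\beta Q)v_j=q_j(\beta-\beta_j)$. If $\beta_j<0$ and $q_j=-1$, both forms are negative at $v_j$. Let $k_0$ be the number of these lines plus the number of planes. We have found $k_0$ vectors, orthogonal for both forms, at which both forms are negative. We are done unless $k=d-k_0>0$.

Let $\mathcal A$ and $\mathcal B$ be the sets of positive roots with $q_j=1$ and $q_j=-1$, respectively. For $\beta\ge0$, condition (3.1) gives

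$$\#\{a\in\mathcal A:a>\beta\}+\#\{b\in\mathcal B:b<\beta\}=\nu(P+\beta Q)-k_0\ge k.\tag{3.2}$$

Taking $\beta=0$ and then $\beta$ large shows that both sets have at least $k$ elements. Let $a_1<\dots<a_k$ be the $k$ largest elements of $\mathcal A$, and $b_1<\dots<b_k$ the $k$ smallest elements of $\mathcal B$. At $\beta=a_i$ the first term of (3.2) is $k-i$, so the second is at least $i$. Hence $b_i<a_i$.

Write $v(a)$ for the vector belonging to the root $a$, and put $z_i=v(a_i)+(a_i/b_i)^{1/4}v(b_i)$. Then

$$z_i^TQz_i=1-\sqrt{a_i/b_i}<0,\qquad z_i^TPz_i=\sqrt{a_ib_i}-a_i<0.\tag{3.3}$$

Together with the previous $k_0$ vectors, the $z_i$ form a matrix $V$ for which $V^TPV$ and $V^TQV$ are diagonal and negative definite.

For a general pair, put

$$P_t=P+t\operatorname{diag}(1,\dots,N),\qquad Q_t=Q+tI.\tag{3.4}$$

By continuity and compactness, $(P_t,Q_t)$ satisfies (3.1) for all small $t>0$. Consider the product of $\det P_t$, $\det Q_t$ and the discriminant of $\det(P_t+\beta Q_t)$. It is a polynomial in $t$ of degree $2N^2$, whose leading coefficient is nonzero because $(\operatorname{diag}(1,\dots,N),I)$ is generic. Thus $(P_t,Q_t)$ is generic for all but at most $2N^2$ values of $t$. A matrix $V$ that works for $(P_t,Q_t)$ with $t>0$ also works for $(P,Q)$. □

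### 3.2 Strong duality

**Theorem 1** *Under Assumption 1, the optimal value $f^*$ of (MRQ) equals that of*

$$\text{(D)}\qquad\max_{\beta\ge0,\ \alpha}\ \{\alpha:\ \lambda_d(R_1-\alpha R_2+\beta R_3)\ge0\},$$

*and this maximum is attained. In particular, (1.1) is the square of the optimal value of spectral (RTLS).*

*Proof* It suffices to show that for every real $\alpha$,

$$f^*<\alpha\iff\nu(R_1-\alpha R_2+\beta R_3)\ge d\quad\text{for all }\beta\ge0.\tag{3.5}$$

Indeed, the values of $\alpha$ that are feasible in (D) are then exactly those in $(-\infty,f^*]$.

If $f^*<\alpha$, some $X$ satisfies $F_1(X)-\alpha F_2(X)\prec0$ and $F_3(X)\preceq0$. For every $\beta\ge0$, the matrix in (3.5) is negative definite on the graph of $X$.

Conversely, assume the right-hand side of (3.5). Since $\nu(R_3)=d$, the pair $P=R_1-\alpha R_2$, $Q=R_3$ satisfies (3.1). Let $V=(V_1;V_2)$ be given by Lemma 2, with $V_2$ of order $d$. The inequalities in the lemma are strict, so after a small perturbation $V_2$ is nonsingular. Then $X=V_1V_2^{-1}$ is feasible and $f(X)<\alpha$. □

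For $d=1$, problem (D) is the semidefinite program of [4]. For larger $d$ it need not be convex, as the following example shows. The example will be used again in Sect. 5.

*Example 1* Let $d=2m$, $n=2d$, $L=I$ and $\rho=2$. Write the vectors of $\mathbb R^N$ as $(x;y;t)$ with $x,y,t\in\mathbb R^d$, and let $\beta_k=\lceil k/2\rceil$. Consider the forms

$$Q=R_3=\sum_{k=1}^d(x_k^2+y_k^2-2t_k^2),\qquad P=\sum_{k=1}^d\left[2m(x_k-t_k)^2-\beta_k(x_k^2+y_k^2-2t_k^2)\right].$$

The form $P+mI$ is a combination of $(x_k-t_k)^2,x_k^2,y_k^2,t_k^2$ with integer coefficients in $[0,3m]$. Hence $P+mI=[A,-B]^T[A,-B]$ for matrices $A,B$ with $O(m^2)$ rows and entries in $\{0,\pm1\}$. We claim that this spectral (RTLS) instance has $f^*=m$, and that its minimizers are exactly

$$X=(I_d;T),\qquad T=\operatorname{diag}(T_1,\dots,T_m),\quad T_j\text{ orthogonal of order }2.\tag{3.6}$$

For $\beta\in[1,m]$, the $k$th summand of $P+\beta Q$ is

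$$2m(x_k-t_k)^2+\kappa(x_k^2+y_k^2-2t_k^2),\qquad\kappa=\beta-\beta_k,\quad|\kappa|<m.$$

Its $(x_k,t_k)$ part has a positive leading entry and determinant $-2\kappa(m+\kappa)$. If $\kappa\ne0$, the summand is therefore nonsingular with exactly one negative eigenvalue. If $\kappa=0$, it is positive semidefinite. Thus $\nu(P+jQ)=d-2$ for $j=1,\dots,m$, and Theorem 1 gives $f^*\ge m$. Both forms vanish on the graph of each matrix (3.6), so these matrices are optimal and $f^*=m$.

Conversely, let $\mathcal V$ be the graph of a minimizer, so that $P$ and $Q$ are nonpositive on $\mathcal V$. Fix $j$. The eigenvectors of $P+jQ$ with nonnegative eigenvalues span a space of codimension $d-2$. This space meets $\mathcal V$ in a subspace $\mathcal V_j$ of dimension at least two. On $\mathcal V_j$ the form $P+jQ$ is both nonnegative and nonpositive. Hence $\mathcal V_j\subseteq\operatorname{Ker}(P+jQ)$, and $Q$ vanishes on $\mathcal V_j$.

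The vectors of $\mathcal V_j$ are therefore supported on the indices $2j-1,2j$ and satisfy $x=t$ and $\|y\|=\|t\|$. A vector of $\mathcal V$ is determined by $t$, so every $t$ with this support occurs. This proves (3.6).

The solution set has $2^m$ components. On $[1,m]$, the function in (1.1) attains its maximum exactly at the integers.

### 3.3 Recovering a solution in polynomial time

The proof of Theorem 1 gives the following procedure.

**Procedure MRQ**

1. Compute $f^*$ from (D), and choose a rational $\alpha\in(f^*,f^*+\varepsilon]$.
2. Put $P=R_1-\alpha R_2$ and $Q=R_3$. Choose $t>0$ such that the pair (3.4) is generic and satisfies (3.1).
3. Form $V=(V_1;V_2)$ from the eigenvectors of this pair as in Lemma 2. Round it so that $V_2$ is nonsingular, and return $X=V_1V_2^{-1}$.

**Theorem 2** *For rational data satisfying Assumption 1, the value $f^*$ can be compared with a given rational number in polynomial time. For $0<\varepsilon<1$, a rational ε-global solution of (MRQ) can be computed in time polynomial in the input length and $\ln(1/\varepsilon)$.*

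*Proof* We use three standard facts [2, Chaps. 10 and 11], [17].

- Given integer polynomials in two variables, one can compute a cylindrical decomposition of the plane into cells on which their signs are constant, together with these signs. The time is polynomial in their number, degrees and bit sizes.
- The complex roots of a univariate integer polynomial can be approximated to $k$ bits in time polynomial in $k$ and the size of the polynomial.
- Distinct roots of such a polynomial are at distance at least $2^{-\mathrm{poly}}$. A nonzero value of another integer polynomial at one of these roots has modulus between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Here poly is a polynomial in the degrees and bit sizes.

By Descartes' rule, $\nu(S)$ is determined by the signs of the coefficients of the characteristic polynomial of a symmetric matrix $S$. Decompose the $(\alpha,\beta)$ plane with respect to $\beta$ and these coefficients for $S=R_1-\alpha R_2+\beta R_3$. The feasible set of (D) is a union of cells, and its projection is $(-\infty,f^*]$. This yields $f^*$ as an explicit algebraic number. The first claim follows, and Step 1 takes polynomial time.

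The values $t\ge0$ for which (3.4) satisfies (3.1) form an interval $[0,t_0)$ with $t_0>0$. A decomposition of the $(t,s)$ plane gives $t_0$ in the same way, so $t_0\ge2^{-\mathrm{poly}}$. Among any $2N^2+1$ rationals of polynomial size in $(0,t_0)$, one gives a generic pair. This completes Step 2.

In Step 3, take for $v_j$, before scaling, a nonzero column of the adjugate of $P_t+\beta_jQ_t$. The numbers $\beta_j$, $\beta_i-\beta_j$ for $i\ne j$, $\|v_j\|$ and $q_j$ have moduli between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The formulas in Lemma 2 then show that $\|V\|\le2^{\mathrm{poly}}$, and that $V$ can be approximated to polynomially many bits in polynomial time. They also show, by (3.3), that the diagonal matrices $V^TP_tV$ and $V^TQ_tV$ are at most $-2^{-\mathrm{poly}}I$.

Both strict inequalities therefore survive rounding to polynomially many bits. They also survive the addition to $V_2$ of one of $d+1$ distinct small multiples of $I$, at least one of which makes $V_2$ nonsingular. The resulting $X$ is feasible, and $f(X)<\alpha\le f^*+\varepsilon$. □

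Since $g=\sqrt f$, applying Theorem 2 with tolerance $\varepsilon^2$ gives an ε-global solution of spectral (RTLS).

## 4 Complexity analysis for the other norms

Throughout this section $\Phi$ and $\Psi$ are fixed and are not both spectral. If $\Phi(\mathbf 1_d)=1$ for all $d$, then monotonicity forces $\Phi$ to be the maximum norm. Moreover, $\Phi(\mathbf 1_d)$ is nondecreasing in $d$. Hence there are $c\in(0,1/3)$ and $d_0\ge3$ such that

$$\min\{1/\Phi(\mathbf 1_d),\,1/\Psi(\mathbf 1_d)\}\le1-3c\qquad\text{for all }d\ge d_0.\tag{4.1}$$

The reduction depends on the norms only through $c$ and $d_0$.

Here and in the Appendix, $\mathcal O(t)$ denotes a scalar, vector or matrix of norm at most $p(d)\,t$, where the polynomial $p$ depends only on $c$. A parameter is *sufficiently small* if it is below the reciprocal of a suitable polynomial of this kind.

### 4.1 Encoding a maximum cut in one eigenvalue

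Finding a maximum cut in a simple graph is NP-hard [7]. Fix a graph with $m$ vertices, and put $d=m+1$ and $n=2m+1$. By adding isolated vertices we may assume that $d\ge d_0$. With $\Lambda$ the Laplacian matrix of the graph, define

$$W=\frac{I+\Lambda}{18d},\qquad h(s)=s^TWs=\frac{m+4\operatorname{cut}(s)}{18d}\quad\text{for }s\in\{\pm1\}^m,\qquad h^*=\max_sh(s).\tag{4.2}$$

Let $\mathcal S=\{U\in\mathbb R^{n\times d}:U^TU=I\}$.

**Lemma 3** *For sufficiently small $\delta>0$, there is an explicit symmetric matrix $R=\mathcal O(1/\delta)$ of order $n+d$ such that $K(U)=(U;I)^TR(U;I)$ and $t^*=\delta^{-1}-\delta^2h^*$ have the following properties.*

(i) *For some $U^*\in\mathcal S$, the eigenvalues of $K(U^*)$ in decreasing order are $(t^*,0,\dots,0)+\mathcal O(\delta^3)$.*

(ii) *Suppose that $U\in\mathcal S$ and $\omega\in[c/d,1]$ satisfy*

$$(1-\omega)\lambda_{\max}(K(U))+\omega\operatorname{tr}K(U)\le t^*+\frac{\delta^2}{9d}.\tag{4.3}$$

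*Then the entries $U_{j,j+1}$, $j=1,\dots,m$, have modulus at least $1/(2\sqrt m)$, and their signs define a maximum cut.*

The construction and the proof are in the Appendix. We next show that our two norms act, near a multiple of $\mathcal S$, like the left-hand side of (4.3) with a positive weight on the trace.

### 4.2 Reduction of the two norms to one convex function

On $\mathbb R^d$ put $\phi=\Phi/\Phi(\mathbf 1)$ and $\psi=\Psi/\Psi(\mathbf 1)$. Define

$$\mu(x)=\frac1d\sum_jx_j,\qquad\pi(x)=\max_jx_j-\mu(x),\qquad u=\Big(1,-\frac1m,\dots,-\frac1m\Big).$$

Up to a permutation, $\mu(x)\mathbf 1+\pi(x)u$ is obtained from $x$ by averaging all coordinates except a largest one. Thus every convex, permutation invariant function $\chi$ satisfies

$$\chi(x)\ \ge\ \chi\big(\mu(x)\mathbf 1+\pi(x)u\big)\ \ge\ \chi\big(\mu(x)\mathbf 1\big).\tag{4.4}$$

This applies to $\psi$. It also applies to $x\mapsto\ln\phi(\exp x)$, which is convex because, on the nonnegative orthant, $\phi$ is a supremum of linear functions with nonnegative coefficients. For $t\ge0$ put

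$$a(t)=2\ln\phi\big(\exp(tu/2)\big),\qquad b(t)=\tfrac95\Big(\psi\big(\mathbf 1+\tfrac59tu\big)-1\Big),$$

$$v(t)=\min\{a(t_1)+b(t_2):\ t_1+t_2=t,\ t_1,t_2\ge0\},\qquad\Theta(x)=\mu(x)+v(\pi(x)).$$

**Lemma 4** *The functions $a,b,v$ are convex, vanish at zero and have slopes in $[0,1]$. The right derivative of $v$ is at most $1-c$ on $[0,c^2]$.*

*Proof* The functions $a$ and $b$ are convex, and hence so is $v$. By (4.4) and the bound $\phi,\psi\le\|\cdot\|_\infty$, all three lie between $0$ and $t$. This proves the first assertion.

For $t\le1$, monotonicity and the triangle inequality give

$$a(t)\le2(\exp(t/2)-1)\,\phi(e_1)\le t(1+t)\,\phi(e_1),\qquad b(t)\le t\,\psi(e_1).$$

By (4.1), $v(c)\le c(1+c)(1-3c)\le c(1-2c)$. By convexity, the right derivative of $v$ at a point of $[0,c^2]$ is at most $v(c)/(c-c^2)\le1-c$. □

We shall take $L=I$ and $\rho=9$. Then $X$ is feasible if and only if its vector $\sigma$ of singular values satisfies $\psi(\sigma)\le3$. It is convenient to replace $g$ by

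$$\ell(X)=\ln\big(10\,g(X)^2/\Phi(\mathbf 1)^2\big).$$

We also need the function

$$\gamma(t)=\ln10+\tfrac35(t-3)-\ln(1+t^2).$$

It is concave on $[0,1]$ and strictly convex on $[1,\infty)$. Moreover, $\gamma(0)>0$ and $\gamma(3)=\gamma'(3)=0<\gamma''(3)$. Hence there is an absolute constant $c_0>0$ such that

$$\gamma(t)\ge c_0\min\{1,(t-3)^2\}\qquad\text{for all }t\ge0.\tag{4.5}$$

**Lemma 5** *Let $X$ be feasible for (RTLS) with $L=I$ and $\rho=9$, and suppose that $F_1(X)\succeq I$. With $x=\ln\lambda(F_1(X))$,*

$$\ell(X)\ge\Theta(x)\qquad\text{and}\qquad\ell(X)\ge\frac1d\sum_j\gamma(\sigma_j).$$

*Proof* Put $w=\frac35(\sigma-3\cdot\mathbf 1)$. Feasibility means that $\psi(\mathbf 1+\frac59w)\le1$, so $\mu(w)\le0$. By (4.4) and the triangle inequality,

$$\psi\big(\mathbf 1+\tfrac59\pi(w)u\big)\le\psi\big(\mathbf 1+\tfrac59w\big)+\tfrac59|\mu(w)|\le1-\tfrac59\mu(w).$$

In other words,

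$$b(\pi(w))\le-\mu(w).\tag{4.6}$$

Let $\tilde F$ have the eigenvectors of $X^TX$ and the corresponding eigenvalues $\exp w_j$. Since $\gamma\ge0$, we have $F_2(X)\preceq10\tilde F$. Let $x'$ be the vector of logarithms of the generalized eigenvalues of $(F_1(X),\tilde F)$. Monotonicity and (4.4) give

$$\ell(X)\ge2\ln\phi(\exp(x'/2))\ge\mu(x')+a(\pi(x')).$$

Taking determinants gives $\mu(x')=\mu(x)-\mu(w)$. Also $\max x\le\max x'+\max w$, and therefore $\pi(x)\le\pi(x')+\pi(w)$. Using (4.6), we obtain

$$\ell(X)\ge\mu(x)+a(\pi(x'))+b(\pi(w))\ge\mu(x)+v(\pi(x))=\Theta(x).$$

For the second bound, use (4.4), $\det F_1(X)\ge1$ and $\mu(w)\le0$:

$$\ell(X)\ge\frac1d\ln\frac{10^d\det F_1(X)}{\det F_2(X)}\ge\frac1d\sum_j\big(\gamma(\sigma_j)-w_j\big)\ge\frac1d\sum_j\gamma(\sigma_j).\qquad□$$

### 4.3 The dichotomy

We can now prove the main result.

**Theorem 3** *Let $\|\cdot\|_\Phi$ and $\|\cdot\|_\Psi$ be fixed unitarily invariant norms, not both spectral. There is a constant $k$ such that, with $d$ part of the input, it is NP-hard to find a $d^{-k}$-global solution of (RTLS) for rational $A,B$, with $L=I$ and $\rho=9$.*

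*Proof* **Step 1: the instance.** Fix $\delta$, the reciprocal of a polynomial in $d$, so that Lemma 3 holds and the error in each eigenvalue in part (i) is at most $\epsilon_1=\delta^2/(18d^2)$. From now on, powers of $1/\delta$ are absorbed into $\mathcal O(\cdot)$.

Let $\kappa\ge\|R\|+1$ be a polynomially bounded integer, and let $\tau>0$ be a sufficiently small inverse polynomial. Define

$$[A,-B]=\begin{pmatrix}\sqrt\tau\,(R+\kappa I)^{1/2}\operatorname{diag}(\frac13I_n,I_d)\\ [\,0,\ I_d\,]\end{pmatrix}.$$

Then

$$F_1(X)=I+\tau\Big(K(X/3)+\kappa\big(I+\tfrac19X^TX\big)\Big)\succeq I.\tag{4.7}$$

In particular, $F_1(3U)=I+\tau(K(U)+2\kappa I)$ for $U\in\mathcal S$. Put

$$x^*=\tau(2\kappa\mathbf 1+t^*e_1).$$

Since $t^*>0$, we have $x^*=\mu(x^*)\mathbf 1+\pi(x^*)u$. Also $x^*=\mathcal O(\tau)$.

**Step 2: a good feasible point.** Let $\pi(x^*)=t_1+t_2$ attain the minimum that defines $v(\pi(x^*))$. Let the orthogonal matrix $T$ diagonalize $K(U^*)$, with the eigenvalues in decreasing order. Put

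$$\sigma=\frac{3(\mathbf 1+\frac59t_2u)}{\psi(\mathbf 1+\frac59t_2u)},\qquad X^\circ=U^*T\operatorname{diag}(\sigma)T^T.$$

Then $X^\circ$ is feasible and $X^\circ=3U^*+\mathcal O(\tau)$. The denominator of $\sigma$ equals $1+\frac59b(t_2)$, so

$$\sigma_j=3+\tfrac53\big(t_2u_j-b(t_2)\big)+\mathcal O(\tau^2).$$

Consequently $T^TF_2(X^\circ)T$ is diagonal, with entries $10\exp\big(t_2u_j-b(t_2)+\mathcal O(\tau^2)\big)$.

By (4.7), $F_1(X^\circ)=F_1(3U^*)+\mathcal O(\tau^2)$. Hence $T^TF_1(X^\circ)T$ is bounded above by a diagonal matrix with entries $\exp\big(x_j^*+\tau\epsilon_1+\mathcal O(\tau^2)\big)$. Dividing the diagonal entries and using $x^*-t_2u=\mu(x^*)\mathbf 1+t_1u$, we get

$$\ell(X^\circ)\le\mu(x^*)+a(t_1)+b(t_2)+\tau\epsilon_1+\mathcal O(\tau^2)=\Theta(x^*)+\tau\epsilon_1+\mathcal O(\tau^2).\tag{4.8}$$

**Step 3: recovering a maximum cut.** Let $X$ be any feasible point with

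$$\ell(X)\le\ell(X^\circ)+\tau^2.\tag{4.9}$$

By (4.8), the right-hand side is at most $\mathcal O(\tau)$. Lemma 5 and (4.5) show that every singular value of $X$ is $3+\mathcal O(\sqrt\tau)$. The polar factor $U\in\mathcal S$ of $X$ therefore satisfies $X=3U+\mathcal O(\sqrt\tau)$. By (4.7),

$$x=\ln\lambda(F_1(X))=\tau\big(2\kappa\mathbf 1+\lambda(K(U))\big)+\mathcal O(\tau^{3/2}).$$

Let $\theta$ be the right derivative of $v$ at $\pi(x^*)$. For sufficiently small $\tau$, Lemma 4 gives $0\le\theta\le1-c$. By convexity of $v$,

$$\begin{aligned}\Theta(x)-\Theta(x^*)&\ge\theta(\max x-\max x^*)+(1-\theta)\big(\mu(x)-\mu(x^*)\big)\\&=\tau\Big[\theta\big(\lambda_{\max}(K(U))-t^*\big)+\frac{1-\theta}d\big(\operatorname{tr}K(U)-t^*\big)\Big]+\mathcal O(\tau^{3/2}).\end{aligned}$$

By Lemma 5, (4.8) and (4.9), the left-hand side is at most $\tau\epsilon_1+\mathcal O(\tau^2)$. Put

$$\theta'=\theta+\frac{1-\theta}d\in\Big[\frac1d,1\Big],\qquad\omega=\frac{1-\theta}{d\theta'}\in\Big[\frac cd,1\Big].$$

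Dividing by $\tau\theta'$ gives, for sufficiently small $\tau$,

$$(1-\omega)\lambda_{\max}(K(U))+\omega\operatorname{tr}K(U)-t^*\le d\epsilon_1+\mathcal O(\sqrt\tau)\le\frac{\delta^2}{9d}.$$

Thus Lemma 3(ii) applies. Since $X=3U+\mathcal O(\sqrt\tau)$, the entries $X_{j,j+1}$ have the signs of the $U_{j,j+1}$. These signs define a maximum cut.

**Step 4: rational data.** Let $\varepsilon=\tau^2/20$. In polynomial time, compute a rational matrix within $\varepsilon$ of $[A,B]$ in the spectral norm. By the formula $g(X)=\|CV\|_\Phi$ in the proof of Lemma 1, this changes $g/\Phi(\mathbf 1)$ by at most $\varepsilon$ at every point.

Since $\Phi(\mathbf 1)\ge1$, an ε-global solution $X$ of the rational instance minimizes the original $g/\Phi(\mathbf 1)$ up to $3\varepsilon$. By Lemma 5, this function is at least $10^{-1/2}$ on the feasible set. Hence $\ell(X)\le\ell(X^\circ)+6\sqrt{10}\,\varepsilon$, and (4.9) holds. Finally, $\varepsilon\ge d^{-k}$ for some constant $k$. □

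Combining Theorems 2 and 3 gives the classification.

**Corollary 1** *Assume that $\mathrm P\ne\mathrm{NP}$, and let $d$ be part of the input. For fixed unitarily invariant norms, the following statements are equivalent.*

(i) *An ε-global solution of (RTLS) can be found in time polynomial in the input length and $\ln(1/\varepsilon)$.*

(ii) *Such a solution can be found in time polynomial in the input length and $1/\varepsilon$.*

(iii) *Both norms are the spectral norm.*

*Remark 1* (i) If both norms are spectral, then $v(t)=t$. This gives $\theta=1$ and $\omega=0$, so Lemma 3(ii) no longer applies.

(ii) Theorem 3 also holds for a constraint $\|X\|_\Psi\le r$ with $r$ a rational input, provided that $\|I_d\|_\Psi$ can be approximated to inverse polynomial accuracy in polynomial time. This covers the usual Schatten and Ky Fan norms. It suffices to take $r$ slightly below $3\|I_d\|_\Psi$ and to rescale $X^\circ$.

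The proof also applies to the unbalanced Procrustes problem, whose NP-hardness in the Frobenius norm is due to Shu [20].

**Corollary 2** *For every fixed nonspectral unitarily invariant norm there is a constant $k$ such that, with $d$ part of the input, it is NP-hard to find a $d^{-k}$-global solution of*

$$\min\{\|AU-B\|_\Phi:\ U\in\mathbb R^{n\times d},\ U^TU=I\}.$$

*Proof* Apply the preceding proof with $\Psi$ spectral. Then $b(t)=t$. Since the slopes of $a$ are at most one, we may take $t_2=0$, so that $X^\circ=3U^*$. For $U\in\mathcal S$, the point $3U$ is feasible and $g(3U)=\|3AU-B\|_\Phi/\sqrt{10}$. Thus an inverse polynomially accurate solution $U$ for the data $(3A,B)$, rounded as in Step 4, gives a point $X=3U$ that satisfies (4.9). □

## 5 Two ellipsoids

For $d=1$, a fixed number of additional ellipsoids does not destroy tractability, since the solvability of a fixed number of quadratic inequalities can be decided in polynomial time [9]. For general $d$, a second ellipsoid already does.

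Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. Schaefer [19] proved that the following problem is $\exists\mathbb R$-complete: given a graph, can its vertices be mapped to the plane, not necessarily injectively, so that every edge has length one?

**Theorem 4** *Let $g$ be given by (2.2) in the spectral norm, with $d$ part of the input. For integer data $A,B,L,\rho,\alpha$, it is $\exists\mathbb R$-complete to decide whether*

$$\min\{g(X)^2:\ \|X\|^2\le2,\ \|LX\|^2\le\rho\}\le\alpha.$$

*Proof* The question is whether three quadratic matrix inequalities have a common solution. Writing each condition $S\succeq0$ as $S=ZZ^T$ shows membership in $\exists\mathbb R$.

Given a graph with $m$ edges, orient its edges. Let the rows of $C_0$ be the signed incidence vectors of a fundamental system of cycles, and put $C=C_0\otimes I_2$. Then $\|C\|\le m$. The graph has a realization with unit edges if and only if there are unit vectors $y_1,\dots,y_m\in\mathbb R^2$ with $C(y_1;\dots;y_m)=0$.

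Take $A$ and $B$ from Example 1, and let $\alpha=m$. The matrices with $\|X\|^2\le2$ and $g(X)^2\le\alpha$ are exactly the matrices $X=(I;T)$ of (3.6). Let $p=(1,0,1,0,\dots,1,0)^T\in\mathbb R^{2m}$, and put

$$L=\begin{pmatrix}mp^T&0\\0&C\end{pmatrix},\qquad\rho=m^3.$$

For $X=(I;T)$ we have

$$(LX)(LX)^T=\begin{pmatrix}m^3&m(CTp)^T\\ mCTp&CC^T\end{pmatrix}.$$

Since $CC^T\preceq m^3I$, this matrix is at most $m^3I$ if and only if $CTp=0$. The vector $Tp$ stacks the first columns of $T_1,\dots,T_m$, which are arbitrary unit vectors. Hence the answer is affirmative exactly when the graph is realizable. □

## A Appendix

We prove Lemma 3. One block of $U$ is forced to be close to a diagonal matrix with free signs, by means of a trace function of the kind studied by Brockett [6]. Orthogonality then passes these signs to the first column of $U$, whose cost measures the cut.

**Construction.** Put

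$$\Gamma=\operatorname{diag}\Big(\sqrt{j/(2m)}\Big)_{j=1}^m,\qquad Z_0=(I-\Gamma^2)^{1/2},\qquad H=Z_0(W^{-1}+2I)Z_0.$$

Since $0\preceq\Lambda\preceq mI$, we have $18I\preceq W^{-1}\preceq18dI$. Since $Z_0^2\succeq\frac12I$, it follows that $H\succeq10I$. Partition $U$ as

$$U=\begin{pmatrix}y&Y\\z&Z\\ \xi&\zeta^T\end{pmatrix},\qquad Y,Z\in\mathbb R^{m\times m},\quad y,z,\zeta\in\mathbb R^m,\quad\xi\in\mathbb R,$$

so that $U_{j,j+1}=Y_{jj}$ for $j\le m$. Write $E=Z-Z_0$, and put $U_1=[y,Y]$, $U_2=[z,E]$ and $U_3=[\xi-1,\zeta^T]$. With $\mathbf 1=\mathbf 1_m$, define

$$K(U)=\operatorname{diag}(\delta^{-1},2\Gamma^4)-2U_1^T\Gamma^2U_1+U_2^THU_2+\delta^{-1}U_3^TU_3-M-M^T,\qquad M=\begin{pmatrix}\delta\mathbf 1^T\Gamma U_1\\2\Gamma^2Z_0U_2\end{pmatrix}.$$

This has the form $(U;I)^TR(U;I)$ with $R=\mathcal O(1/\delta)$. The entries of $R$ can be approximated to any inverse polynomial accuracy in polynomial time. Write

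$$K(U)=\begin{pmatrix}k_0&k^T\\k&K_1\end{pmatrix}.$$

Its blocks are

$$\begin{aligned}k_0&=\delta^{-1}-2\|\Gamma y\|^2+z^THz+\delta^{-1}(1-\xi)^2-2\delta\mathbf 1^T\Gamma y,\\ k&=-2Y^T\Gamma^2y+E^THz+\delta^{-1}(\xi-1)\zeta-2\Gamma^2Z_0z-\delta Y^T\Gamma\mathbf 1,\\ K_1&=2\Gamma^4-2Y^T\Gamma^2Y+E^THE+\delta^{-1}\zeta\zeta^T-2\Gamma^2Z_0E-2E^TZ_0\Gamma^2.\end{aligned}$$

The condition $U\in\mathcal S$ reads

$$\|y\|^2+\|z\|^2+\xi^2=1,\qquad Y^Ty+Z^Tz+\xi\zeta=0,\qquad Y^TY+Z^TZ+\zeta\zeta^T=I.\tag{A.1}$$

*Proof of Lemma 3(i)* Let $h(s)=h^*$, $S=\operatorname{diag}(s)$ and $w=-\delta Ws$. Define $U^*$ by

$$Y=S\Gamma,\quad Z=Z_0,\quad\zeta=0,\quad y=-\Gamma^{-1}Sw,\quad z=Z_0^{-1}w,\quad\xi=\big(1-\|y\|^2-\|z\|^2\big)^{1/2}.$$

Then (A.1) holds, $y,z=\mathcal O(\delta)$ and $1-\xi=\mathcal O(\delta^2)$. Substitution gives $K_1=0$, $k=\mathcal O(\delta)$ and

$$k_0=\delta^{-1}+w^TW^{-1}w+2\delta s^Tw+\mathcal O(\delta^3)=t^*+\mathcal O(\delta^3).$$

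Apart from zeros, the eigenvalues of $K(U^*)$ are $\frac12\big(k_0\pm\sqrt{k_0^2+4\|k\|^2}\big)$. They differ from $k_0$ and $0$, respectively, by at most $\|k\|^2/k_0=\mathcal O(\delta^3)$. □

*Proof of Lemma 3(ii)* Put $J=k_0-\delta^{-1}+\omega\operatorname{tr}K_1$. We have $\lambda_{\max}(K(U))\ge k_0$, and $h^*\ge1/(9d)$ because $m\ge2$. Thus (4.3) gives

$$J\le-\delta^2h^*+\frac{\delta^2}{9d}\le0.\tag{A.2}$$

We first bound $\operatorname{tr}K_1$ from below. Let $\Delta=\|YY^T-\Gamma^2\|_F$ and $G=\Gamma^2-Y^TY$. Since $\|YY^T\|_F=\|Y^TY\|_F$,

$$2\operatorname{tr}\Gamma^4-2\operatorname{tr}(Y^T\Gamma^2Y)=\Delta^2-\|G\|_F^2+2\operatorname{tr}(\Gamma^2G).$$

By (A.1),

$$G=Z_0E+E^TZ_0+E^TE+\zeta\zeta^T=Z^TE+E^TZ_0+\zeta\zeta^T.$$

The first expression gives $\operatorname{tr}(\Gamma^2G)\ge2\operatorname{tr}(\Gamma^2Z_0E)$. Since $\|Z\|,\|Z_0\|,\|\zeta\|\le1$, the second gives $\|G\|_F\le2\|E\|_F+\|\zeta\|$. Together with $H\succeq10I$, these yield

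$$\operatorname{tr}K_1\ge\Delta^2+2\|E\|_F^2+(\delta^{-1}-2)\|\zeta\|^2\ge0.\tag{A.3}$$

Next we control the negative quadratic term of $k_0$. By (A.1), $\|y\|^2\le1-\xi^2\le2(1-\xi)$ and $\|Y^Ty\|\le\|z\|+\|\zeta\|$. Hence

$$\|\Gamma y\|^2\le\|Y^Ty\|^2+\Delta\|y\|^2\le2\|z\|^2+2\|\zeta\|^2+2\Delta(1-\xi).\tag{A.4}$$

Combining (A.3), (A.4) and the inequality $4\Delta(1-\xi)\le\frac\omega2\Delta^2+\frac8\omega(1-\xi)^2$, we obtain

$$J\ge\frac\omega2\Delta^2+2\omega\|E\|_F^2+6\|z\|^2+\Big(\frac\omega\delta-6\Big)\|\zeta\|^2+\Big(\frac1\delta-\frac8\omega\Big)(1-\xi)^2-2\delta\sqrt m\,\|\Gamma y\|.$$

Define $r\ge0$ by

$$r^2=\Delta^2+\|E\|_F^2+\|z\|^2+\delta^{-1}\big(\|\zeta\|^2+(1-\xi)^2\big).$$

By (A.4), $\|\Gamma y\|^2\le2r^2$. If $\delta\le c/(16d)$, then $\delta\le\omega/16$, and therefore

$$J\ge\frac\omega2r^2-2\sqrt{2m}\,\delta r.$$

Since $J\le0$ and $\omega\ge c/d$, it follows that $r=\mathcal O(\delta)$. Thus

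$$\Delta,\ E,\ G,\ y,\ z=\mathcal O(\delta),\qquad\zeta=\mathcal O(\delta^{3/2}).$$

Now

$$\Gamma^2Y-Y\Gamma^2=(\Gamma^2-YY^T)Y-YG=\mathcal O(\delta),$$

and the $(i,j)$ entry on the left is $(i-j)Y_{ij}/(2m)$. The off-diagonal entries of $Y$ are therefore $\mathcal O(\delta)$. Since $Y^TY=\Gamma^2+\mathcal O(\delta)$, there is $s\in\{\pm1\}^m$ such that

$$Y=S\Gamma+\mathcal O(\delta),\qquad S=\operatorname{diag}(s).$$

For sufficiently small $\delta$, the entry $Y_{jj}$ has sign $s_j$ and modulus at least $1/(2\sqrt m)$.

Finally, put $w=Z_0z$. The second equation of (A.1) gives $\Gamma y=-Sw+\mathcal O(\delta^{3/2})$. Using $\operatorname{tr}K_1\ge0$ and $z^THz=w^TW^{-1}w+2\|w\|^2$, we get

$$J\ge k_0-\delta^{-1}\ge w^TW^{-1}w+2\delta s^Tw-\mathcal O(\delta^{5/2})\ge-\delta^2h(s)-\mathcal O(\delta^{5/2}).$$

Comparison with (A.2) shows that, for sufficiently small $\delta$,

$$h^*-h(s)\le\frac1{9d}+\mathcal O(\delta^{1/2})<\frac2{9d}.$$

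By (4.2), distinct values of $h$ differ by at least $2/(9d)$. Hence $h(s)=h^*$. □
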